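# A Lower Bound on the Horizon of Inverse Stagewise Linear/Quadratic Optimal Control Problems with a Single Input

Claude

*Autonomous unpublished manuscript*

**Abstract** Inverse parametric programming replaces a given piecewise affine control law by an optimization problem that generates it. A control horizon of two steps is known to suffice when the constraints may couple different prediction steps. This paper considers the usual *stagewise* format of model predictive control, in which each step has its own convex quadratic cost and polyhedral constraint set. For every controllable single-input plant, we construct stagewise problems of arbitrarily long horizon $T$, with time-varying weights and at most two mixed state-input inequalities per step. Every stagewise problem that reproduces the resulting law exactly, for the same plant, has horizon greater than $T/C$, where $C$ depends only on the order of the plant. The bound holds for any choice of weights and any finite number of constraints, and is optimal up to the value of $C$. A time-invariant example is given for one plant of order three.

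**Keywords** Inverse optimality · Model predictive control · Control horizon · Piecewise affine functions · Lower bounds

## 1 Introduction

The feedback law of a strictly convex linear model predictive control (MPC) problem is a continuous piecewise affine (PWA) function of the state [1]. Inverse optimality starts from such a function and looks for an optimization problem that generates it. One purpose is to replace a long-horizon problem by a short-horizon problem with the same law.

Baes, Diehl and Necoara [2] showed that continuous feedback laws can be generated by parametric convex programs. Hempel, Goulart and Lygeros [3] obtained linear programs for continuous PWA laws. Nguyen, Olaru, Rodriguez-Ayerbe, Hovd and Necoara [4] used convex liftings to show that one auxiliary scalar variable is enough. By treating this variable as the second predicted input, they proved that every continuous PWA law on a polytope comes from a linear optimal control problem of horizon at most two [4, Theorem 6.1]. More recently, Löfberg [5] realized PWA closed-loop maps at horizon one, using a purpose-built plant with twice as many inputs as states.

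The present work is motivated by the form of the constraints in [4]:
$$H_xx_0+H_uu_0+H_zu_1\le K .$$
They tie the second input to the first state and the first input. A standard MPC problem constrains each pair $(x_t,u_t)$ separately. It is easy to see that some PWA laws have no formulation of this kind (Remark 3.1). The question that matters for horizon reduction concerns the laws that do have one: can their horizon be reduced to two, or to any bound depending only on the plant, if arbitrarily many constraints may be added?

For single-input plants the answer is negative. The contributions are: 1) an explicit family of stagewise problems with differentiable, self-similar value functions; 2) a geometric argument showing that one stage can remove only boundedly many levels of this self-similarity, however many constraints it has; 3) a lower bound on the horizon that is tight up to a constant factor.

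The main result reads as follows: *for every controllable single-input plant, there are stagewise problems of arbitrarily long horizon that no exact stagewise reformulation can shorten by more than a factor depending only on the order of the plant.*

Counting regions or parameters cannot prove this, because a single stage can already have arbitrarily many of both. To our knowledge, no such bound was previously available.

## 2 Notation and Definitions

Superscripts denote coordinates. For $x\in\mathbb R^d$ we write $x=(x^1,\bar x)$, where $\bar x$ is empty if $d=1$, and $\partial_1=\partial/\partial x^1$. The all-ones vector is $\mathbf 1$. For symmetric matrices, $H\prec H'$ means that $H'-H$ is positive definite. A *quadratic* is a polynomial of degree at most two. A *polyhedron* is an intersection of finitely many closed halfspaces, possibly none, and a *polytope* is a bounded polyhedron.

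**Definition 2.1** A function with values in $\mathbb R\cup\{+\infty\}$ is *piecewise quadratic* if the set where it is finite is a nonempty finite union of polyhedra, on each of which it is a quadratic.

Such a function is lower semicontinuous, and continuous relative to its domain. We use the following standard facts [6].

- **(F1)** A convex function with values in $[-\infty,+\infty]$ is upper semicontinuous on any open set where it is less than $+\infty$. It has a subgradient at each point of that set where it is finite. If it is differentiable on an open set, its gradient is continuous there.
- **(F2)** If a differentiable function lies below a convex function near a point and agrees with it at that point, its gradient there is a subgradient of the convex function.
- **(F3)** A convex function that has a continuous selection of subgradients on an open set is differentiable on that set.
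- **(F4)** Let $F(x,u)$ be convex and piecewise quadratic, and let $\inf_uF(x,u)$ be finite for some $x$. Then this infimum is a convex piecewise quadratic function of $x$, and it is attained whenever it is finite [6, Chapter 11].

## 3 Problem Statement

### 3.1 Stagewise Linear/Quadratic Optimal Control Problems

Consider the plant
$$x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\mathbb R^d,\quad u_t\in\mathbb R. \tag{1}$$

**Definition 3.1** A *stagewise problem of horizon $N$* has the form
$$\min_{u_0,\dots,u_{N-1}}\ \sum_{t=0}^{N-1}q_t(x_t,u_t)\quad\text{s.t. (1) and }(x_t,u_t)\in Z_t,\quad 0\le t<N, \tag{2}$$
where each $q_t$ is a convex quadratic and each $Z_t$ is a polyhedron.

Linear costs, cross terms, equality constraints and time-varying data are allowed. A convex quadratic terminal cost and a polyhedral terminal set can be absorbed into the last stage. So can further prediction steps in which the input is held constant or follows an affine state feedback. Thus $N$ is the control horizon. The inputs are the only decision variables.

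The value functions are $V_N=0$ and
$$V_t(x)=\inf\{q_t(x,u)+V_{t+1}(Ax+Bu):(x,u)\in Z_t\}. \tag{3}$$
If (2) has an optimal solution for some initial state, each $V_t$ is finite at the corresponding state $x_t$. By (F4) and backward induction, all $V_t$ are then convex and piecewise quadratic, and every finite infimum in (3) is attained.

### 3.2 Inverse Stagewise Problems

**Definition 3.2** Problem (2) *recovers* a law $\kappa:\mathcal X\to\mathbb R$ if, for each $x_0\in\mathcal X$, it has an optimal solution and every optimal solution satisfies $u_0=\kappa(x_0)$.

The later inputs need not be unique.

**Problem statement:** Given the law of a stagewise problem of horizon $T$ on a polytope $\mathcal X$, how short can the horizon of a stagewise problem be if it recovers this law for the same plant?

*Remark 3.1* Some continuous PWA laws cannot be recovered at any horizon. Take $x_{t+1}=u_t$, and let $\kappa$ interpolate the values $2,-2,0,1,0,2,-2$ linearly at $x=0,\dots,6$. The set $Z_0$ would contain the graph of $\kappa$, so $(2,0)$ and $(4,0)$ would be interior points of $Z_0$. Hence $u=0$ would minimize $q_0(x,u)-q_0(x,0)+V_1(u)$ over $\mathbb R$ for $x=2$ and $x=4$. This expression is affine in $x$, so $u=0$ would also be optimal at $x=3$, whereas $\kappa(3)=1$.

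Invertible linear changes of state and input, and linear state feedback, preserve the form (2), its horizon and its number of inequalities. If (1) is controllable, we may therefore assume that it is in shift form:
$$x_t=(\xi_t,\dots,\xi_{t+d-1}),\qquad u_t=\xi_{t+d},\qquad Ax+Bu=(\bar x,u). \tag{4}$$
This form is used throughout Sections 4 and 5.

## 4 Construction of the Control Laws

### 4.1 Existing Results on Tent Maps

Chaotic maps are known to arise as optimal policies of discounted convex problems [7], and tent maps in particular are treated in [8, 9]. Iterated tent maps also give depth separations for neural networks of limited size, by counting oscillations [10]. We borrow the tent map and the discounting from this literature. The costs below are tuned so that the folds of the map leave the value function differentiable.

### 4.2 A Family of Stagewise Problems

Let
$$\tau(s)=\max\{1-\tfrac32s,\ 3s-2\}.$$
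Then $\tau\ge0$, $\tau(2/3)=0$ and $\tau(0)=\tau(1)=1$. For $i=1,\dots,d$, put
$$\delta_i=\frac{i}{18d},\qquad \gamma_i=\frac1{1-\frac92\delta_i}\in\left(1,\tfrac43\right],\qquad \beta_i=\tfrac32\delta_i\gamma_i,$$
and define functions on $\mathbb R$ by
$$v_{0,i}(s)=\tfrac12\gamma_is^2,\qquad v_{m+1,i}(s)=\tfrac12s^2+\beta_is+\delta_i\,v_{m,i}(\tau(s)). \tag{5}$$

**Lemma 4.1** *Each $v_{m,i}$ is piecewise quadratic and continuously differentiable. It satisfies $v_{m,i}'(0)=0$ and $v_{m,i}'(1)=\gamma_i$, and $1\le v_{m,i}''\le2$ on every piece.*

*Proof:* The claims hold for $m=0$. Suppose they hold for $m$. Since $v_{m,i}'(0)=0$, the function $v_{m,i}\circ\tau$ is differentiable at $2/3$ as well as elsewhere. Moreover,
$$v_{m+1,i}'(0)=\beta_i-\tfrac32\delta_i\gamma_i=0,\qquad v_{m+1,i}'(1)=1+\beta_i+3\delta_i\gamma_i=\gamma_i.$$
Away from the breakpoints,
$$v_{m+1,i}''(s)=1+\delta_i\,\tau'(s)^2\,v_{m,i}''(\tau(s)), \tag{6}$$
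which lies between $1$ and $1+18\delta_i\le2$. □

In particular, $v_{m,i}$ is increasing on $[0,\infty)$, and hence
$$v_{m,i}(\tau(s))=\min\{v_{m,i}(y):y\ge\tau(s)\}. \tag{7}$$

Fix $n\ge1$ and let $T=d(n+1)$. Write $y_{k,i}=\xi_{(k+1)d+i-1}$ for $0\le k\le n$ and $1\le i\le d$. These are exactly the inputs $u_0,\dots,u_{T-1}$. Problem $\mathcal P_n$ is to minimize
$$\tfrac12\xi_0^2-\xi_0\xi_d+\sum_{i=1}^d\left[\sum_{k=0}^{n-1}\delta_i^k\left(\tfrac12y_{k,i}^2+\beta_iy_{k,i}\right)+\tfrac12\delta_i^n\gamma_i\,y_{n,i}^2\right] \tag{8}$$
subject to
$$\xi_{t+d}=\xi_t+\xi_d\quad(1\le t<d),\qquad \xi_{t+d}\ge\tau(\xi_t)\quad(d\le t<T). \tag{9}$$

Each constraint in (9) consists of two linear inequalities in $(x_t,u_t)$. The first two terms of (8), together with $\frac12y_{0,1}^2=\frac12\xi_d^2$, form the convex stage cost $q_0=\frac12(u_0-x_0^1)^2$. Every other term is a convex quadratic in a single input. Thus $\mathcal P_n$ is a stagewise problem of horizon $T$. It is feasible for all initial states and strictly convex in the inputs.

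Define
$$\Psi(\eta)=\sum_{i=1}^dv_{n,i}(\eta^i),\qquad \Lambda(\eta)=(\eta,\nabla\Psi(\eta))\in\mathbb R^{2d}.$$
The equalities in (9) give $(y_{0,1},\dots,y_{0,d})=u_0\mathbf 1+(0,\bar x_0)$. By (5) and (7), minimizing over the remaining inputs turns the sum in (8) into $\Psi(u_0\mathbf 1+(0,\bar x_0))$. The law $\kappa_n$ of $\mathcal P_n$ is therefore characterized by
$$u=\kappa_n(x)\iff \mathbf 1^{\top}\nabla\Psi\big(u\mathbf 1+(0,\bar x)\big)=x^1. \tag{10}$$
We consider it on the box $\mathcal X=[0,2d]\times[-1,1]^{d-1}$.

### 4.3 Geometry of the Gradient

The inverse branches of $\tau$ on $[0,1]$ are $\psi_L(y)=\frac23(1-y)$ and $\psi_R(y)=\frac13(y+2)$. For a word $\omega=a_1\cdots a_k$ in the letters $L,R$, let
$$|\omega|=k,\qquad \psi_\omega=\psi_{a_1}\circ\dots\circ\psi_{a_k},\qquad I_\omega=\psi_\omega([0,1]).$$
The length of $I_\omega$ lies between $3^{-k}$ and $(2/3)^k$. Since $I_{LL}=[2/9,2/3]$,
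$$I_{\omega LL}\subset\operatorname{int}I_\omega. \tag{11}$$
Set
$$r=\big\lceil(2d+3)\log_{3/2}(24d)\big\rceil,\qquad \omega_*=L^r,\qquad \omega_j=L^jR^{r-j}\quad(0\le j\le d+1). \tag{12}$$

The next lemma shows that, along the direction $\mathbf 1$, the graph of $\nabla\Psi$ fails to be in convex position at every level.

**Lemma 4.2** *There is $\varepsilon\in(0,3^{-n}/2]$ with the following property. Let $|\omega|+r\le n$, $\|e\|_\infty<\varepsilon$, $s_*\in I_{\omega\omega_*}$ and $s_j\in I_{\omega\omega_j}$ for $0\le j\le d+1$. Then $(s_*,\nabla\Psi(s_*\mathbf 1+e))$ lies in the interior of the convex hull of the $d+2$ points $(s_j,\nabla\Psi(s_j\mathbf 1+e))\in\mathbb R^{d+1}$.*

*Proof:* The conclusion is an open condition, the intervals are compact, and there are finitely many words. It therefore suffices to treat $e=0$.

Let $\Gamma_m(s)=(s,v_{m,1}'(s),\dots,v_{m,d}'(s))$. By (5), $\Gamma_{m+1}\circ\psi_a=M_a\circ\Gamma_m$ on $[0,1]$, where
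$$M_L(s,g)=\Big(\psi_L(s),\ \big(\psi_L(s)+\beta_i-\tfrac32\delta_ig^i\big)_{i}\Big),\qquad M_R(s,g)=\Big(\psi_R(s),\ \big(\psi_R(s)+\beta_i+3\delta_ig^i\big)_{i}\Big).$$
These affine maps are invertible. Hence it suffices to treat the empty word $\omega$ for the curves $\Gamma_m$ with $m\ge r$.

Put $k_i=1/(1-\frac94\delta_i)\in[1,2]$. The linear forms $f_0(s,g)=s$ and $f_i(s,g)=g^i-k_is$ are left eigenvectors of the linear part of $M_L$. Their eigenvalues are $-\rho_i$, where
$$\rho_0=\tfrac23,\qquad \rho_i=\tfrac32\delta_i=\frac{i}{12d}\quad(1\le i\le d).$$
Let $P_*$ be the fixed point of $M_L$. Let $P_0=(1,\gamma_1,\dots,\gamma_d)$ and, for $j\le r$,
$$P_j=M_L^jP_0=\Gamma_m(\psi_L^j(1)).$$
Since $P_1=0$, we have $f_i(P_0-P_*)=f_i(P_0)/(1+\rho_i)$. This equals $3/5$ for $i=0$. For $i\ge1$ it is at least $2\delta_i\ge1/(9d)$, because $\gamma_i-k_i=\frac94\delta_i\gamma_ik_i$.

Use the affine coordinates $z_i(P)=f_i(P-P_*)/f_i(P_0-P_*)$, $0\le i\le d$, with the maximum norm. Then $z_i(P_j)=(-\rho_i)^j$. By Lemma 4.1, the curve $z\circ\Gamma_m$ is $9d$-Lipschitz. Also $\psi_L^j(1)\in I_{\omega_j}$ and $\psi_L^r(1)\in I_{\omega_*}$. Consequently,
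$$\|z(\Gamma_m(s_j))-z(P_j)\|_\infty\le9d\,(2/3)^r,\qquad \|z(\Gamma_m(s_*))\|_\infty\le10d\,(2/3)^r. \tag{13}$$

Take $\lambda\in\mathbb R^{d+1}$ with $\|\lambda\|_1=1$. Put $\mu_j=\lambda^{\top}z(P_j)$ and $\mu=\max_{0\le j\le d+1}\mu_j$. Write
$$\prod_{i=0}^d(X+\rho_i)=\sum_{j=0}^{d+1}c_jX^j.$$
Then $\sum_jc_j\mu_j=0$, each $c_j\ge(12d)^{-(d+1)}$, and $\sum_jc_j\le2^{d+1}$. It follows that $\mu\ge0$ and $|\mu_j|\le(24d)^{d+1}\mu$ for $0\le j\le d+1$.

The nodes $-\rho_i$ are at least $1/(12d)$ apart. Each of their Lagrange polynomials thus has absolute coefficient sum at most $(24d)^d$, which gives $|\lambda_i|\le(24d)^d\max_{j\le d}|\mu_j|$. Summing over $i$ and using (12),
$$\mu\ge\frac{1}{(d+1)(24d)^{2d+1}}>19d\,(2/3)^r.$$
By (13), $\max_j\lambda^{\top}z(\Gamma_m(s_j))>\lambda^{\top}z(\Gamma_m(s_*))$. Since $\lambda$ was arbitrary, the claim follows. □

**Definition 4.1** A *cross-section* is a nonempty, convex, relatively open subset $E$ of $\{e\in\mathbb R^d:e^1=0,\ \|e\|_\infty<\varepsilon\}$. For $|\omega|\le n$, the *tube* of *depth* $|\omega|$ over $E$ is
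$$\Omega(\omega,E)=\{\eta\in(\operatorname{int}I_\omega)^d:\ \eta-\eta^1\mathbf 1\in E\}.$$
Its *fiber* $\Omega(\omega,e)$ over $e\in E$ consists of its points with $\eta-\eta^1\mathbf 1=e$.

A tube is open and convex. Every fiber is a nonempty open segment, because $\varepsilon\le3^{-n}/2$. If $d=1$, then $E=\{0\}$ and a tube is an interval.

A point is called *regular* if $\Psi$ is a quadratic near it. The regular points are dense.

**Lemma 4.3** *Let $|\omega|<n$, and let $\eta\in\Omega(\omega L,E)$ and $\eta'\in\Omega(\omega R,E)$ be regular. Then $\nabla^2\Psi(\eta)\prec\nabla^2\Psi(\eta')$.*

*Proof:* Let $m=n-|\omega|\ge1$. By (6), $v_{m,i}''\le1+\frac92\delta_i$ on the pieces in $I_L$, and $v_{m,i}''\ge1+9\delta_i$ on those in $I_R$. Iterating (6) shows that $v_{n,i}''(\psi_\omega(y))$ is a strictly increasing affine function of $v_{m,i}''(y)$. Both Hessians are diagonal, so the claim follows. □

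**Proposition 4.1** *Let $|\omega|+r<n$, let $E$ be a cross-section, let $\Theta:\mathbb R^{2d}\to\mathbb R^{d+1}$ be affine and surjective, and let $K\subseteq\mathbb R^{d+1}$ be a polyhedron. Suppose that $\Theta\Lambda(\Omega(\omega\omega_j,e))$ meets $K$ for all $e\in E$ and $0\le j\le d+1$. Then some cross-section $E'\subseteq E$ satisfies*
$$\Theta\Lambda\big(\Omega(\omega\omega_*,E')\big)\subset\operatorname{int}K.$$

*Proof:* Describe $K$ by finitely many inequalities $h\ge0$ with $h$ affine and nonconstant, and consider one of them.

For fixed $e$, the point $\Lambda(s\mathbf 1+e)$ is an affine function of $(s,\nabla\Psi(s\mathbf 1+e))$. Choose $\eta_j\in\Omega(\omega\omega_j,e)$ with $\Theta\Lambda(\eta_j)\in K$. By Lemma 4.2, every value of $h\Theta\Lambda$ on $\Omega(\omega\omega_*,e)$ is a combination of the numbers $h\Theta\Lambda(\eta_j)\ge0$ with strictly positive coefficients. So $h\Theta\Lambda$ is either positive on this whole fiber or zero on it.

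It cannot be zero on all fibers. To see this, write $h\Theta(\eta,g)=a^{\top}\eta+b^{\top}g+c$, where $(a,b)\ne0$. Vanishing on the tube would give $a+\nabla^2\Psi(\eta)b=0$ at its regular points. Lemma 4.3 would then force $b=0$ and hence $a=0$.

Thus $h\Theta\Lambda$ is positive at some point of the tube. By continuity it is positive somewhere on each nearby fiber, and therefore on the whole of those fibers. Shrink $E$ accordingly and repeat for the remaining inequalities. □

## 5 Lower Bound for Inverse Stagewise Problems

In this section, (2) is any stagewise problem that recovers $\kappa_n$ on $\mathcal X$, and $V_t$ are its value functions. We show that $V_1$ contains a copy of a part of $\Psi$, and that a smaller copy passes to each later value function.

We begin with a single stage. Write $V=V_t$, $W=V_{t+1}$, $q=q_t$, $Z=Z_t$ and
$$F(x,u)=q(x,u)+W(\bar x,u).$$
Let $O$ be an open set on which $V$ is finite and differentiable. Call $x\in O$ *free* if $V(x)=\inf_{u\in\mathbb R}F(x,u)$, and *bound* otherwise.

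**Lemma 5.1** *The following statements hold.*

1. *At a free point $x$, every optimal input $u$ satisfies $\partial_1V(x)=\partial_1q(x,u)$.*
2. *The bound points form an open set. On each connected open set of bound points, the optimal input is unique and is an affine function of $x$.*
3. *If $(x,u)\in\operatorname{int}Z$ for every optimal input $u$ at $x\in O$, then all points near $x$ are free.*

*Proof:* 1. The convex function $V^{\rm f}=\inf_uF(\cdot,u)$ lies below $V$ and agrees with it at $x$. By (F1) it has a subgradient at $x$. This is also a subgradient of $V$, so it equals $\nabla V(x)$. For all real $\theta$,
$$q(x^1+\theta,\bar x,u)-q(x,u)\ \ge\ V^{\rm f}(x^1+\theta,\bar x)-V^{\rm f}(x)\ \ge\ \theta\,\partial_1V(x),$$
which proves the claim.

2\. Over $O$, the constraint reads $a(x)\le u\le b(x)$. Here $a$ is a maximum of finitely many affine functions, or $-\infty$, and $b$ is a minimum of finitely many affine functions, or $+\infty$. By (F1), the sets
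$$O_-=\Big\{x\in O:\inf_{u\le b(x)}F(x,u)<V(x)\Big\},\qquad O_+=\Big\{x\in O:\inf_{u\ge a(x)}F(x,u)<V(x)\Big\}$$
are open. Their union is the set of bound points.

Let $x\in O_-$; the other case is symmetric. There is $u'<a(x)$ with $F(x,u')<V(x)$. By convexity, $a(x)$ is the only optimal input, and there is $\lambda>0$ such that
$$F(x,a(x)+\Delta)\ge V(x)+\lambda\Delta\qquad\text{for all }\Delta\ge0.$$
For small $h$, put $\Delta(h)=\frac12(a(x+h)+a(x-h))-a(x)\ge0$. Since $x\pm h\in O_-$, convexity of $F$ gives
$$\tfrac12\big(V(x+h)+V(x-h)\big)\ge F\big(x,a(x)+\Delta(h)\big)\ge V(x)+\lambda\Delta(h).$$
Differentiability of $V$ yields $\Delta(h)=o(\|h\|)$. Hence all affine functions attaining the maximum $a(x)$ have the same gradient, and $a$ is affine near $x$. A locally affine function on a connected open set is affine.

3\. Suppose that bound points $x_k$ converge to $x$. By symmetry we may assume that they lie in $O_-$. Lower semicontinuity gives $F(x,a(x))\le\lim_kV(x_k)=V(x)$. So $a(x)$ is optimal at $x$, although $(x,a(x))$ is a boundary point of $Z$. This contradicts the hypothesis. □

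The second statement explains why additional constraints are of little use. Where $V$ is differentiable, the optimizer cannot move from one facet to another while the constraint remains binding.

**Definition 5.1** A function $V$ *carries* a tube $\Omega$ if there are a map $\chi:\Omega\to\mathbb R^d$ and an affine map $S:\mathbb R^{2d}\to\mathbb R^{2d}$ such that:

- **(C1)** $\chi$ maps open sets to open sets, and $V$ is finite and differentiable on $\chi(\Omega)$;
- **(C2)** $(\chi(\eta),\nabla V(\chi(\eta)))=S\Lambda(\eta)$ for all $\eta\in\Omega$;
- **(C3)** for regular $\eta,\eta'\in\Omega$, the relation $\nabla^2\Psi(\eta)\prec\nabla^2\Psi(\eta')$ implies $\nabla^2V(\chi(\eta))\prec\nabla^2V(\chi(\eta'))$.

By (C2), $\chi$ is continuous. Near a regular point it is affine and open, hence invertible. So $V$ is a quadratic near the image of that point, and (C3) is meaningful.

A function that carries a tube also carries all its subtubes. By Lemma 4.3 and (C3),
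$$\text{if $V$ carries a tube $\Omega$ of depth less than $n$, then $\partial_1V$ is not affine on $\chi(\Omega)$.} \tag{14}$$

**Proposition 5.1** *If $r<n$, then $V_1$ carries a tube of depth $r$.*

*Proof:* Define
$$\chi(\eta)=(\eta^2-\eta^1,\dots,\eta^d-\eta^1,\ \eta^1),\qquad \Theta(\eta,g)=(\mathbf 1^{\top}g,\ \chi(\eta)).$$
The linear map $\chi$ is invertible and $\Theta$ is surjective. For $\eta\in(0,1)^d$, Lemma 4.1 and (10) show that $\Theta\Lambda(\eta)=(x,\kappa_n(x))$ for some $x\in\mathcal X$. This point belongs to $Z_0$. Proposition 4.1, applied with the empty word, gives a tube $\Omega=\Omega(\omega_*,E)$ with $\Theta\Lambda(\Omega)\subset\operatorname{int}Z_0$.

Fix $e\in E$. For $s\mathbf 1+e\in\Omega$, put $\zeta(s)=\mathbf 1^{\top}\nabla\Psi(s\mathbf 1+e)$ and $x(s)=(\zeta(s),\bar e)$. At the state $x(s)$ the unique optimal input is $s$, and $(x(s),s)$ is interior to $Z_0$. Hence $-\partial_uq_0(x(s),s)$ is a subgradient of $V_1(\bar e,\cdot)$ at $s$. By (F3),
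$$\frac{\mathrm d}{\mathrm ds}V_1(\bar e,s)=-\partial_uq_0(x(s),s)=c\,\zeta(s)+\alpha(s\mathbf 1+e), \tag{15}$$
where $c=-\partial_1\partial_uq_0$ is a constant and $\alpha$ is an affine function on $\mathbb R^d$ that does not depend on $e$.

For fixed $s_0$, the function $s\mapsto q_0(x(s_0),s)+V_1(\bar e,s)$ has derivative $c(\zeta(s)-\zeta(s_0))$ and a strict local minimum at $s_0$. Since $\zeta$ is strictly increasing, $c>0$.

Choose a quadratic $p$ with $\mathbf 1^{\top}\nabla p=\alpha$. By (15), the function $G=V_1\circ\chi-c\Psi-p$ is constant on each fiber of $\Omega$. On some open ball in $\Omega$, it agrees with a quadratic. This quadratic is invariant under translation along $\mathbf 1$, so it agrees with $G$ on every fiber that meets the ball.

These fibers form a tube of depth $r$, on which $V_1\circ\chi$ equals $c\Psi$ plus a quadratic. As $c>0$, conditions (C1)–(C3) follow. □

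**Proposition 5.2** *Let $t<N$. If $V_t$ carries a tube of depth $k$ and $k+r+2<n$, then $V_{t+1}$ carries a tube of depth $k+r+2$.*

*Proof:* Let $V=V_t$ carry $\Omega(\omega,E)$ through $\chi$ and $S$. We use Lemma 5.1 with $O=\chi(\Omega(\omega,E))$ and distinguish two cases.

*Case 1: for some word $\omega'$ of length $r$ and some $e\in E$, all points of $\chi(\Omega(\omega\omega',e))$ are bound.*

By (11), every point of the compact cube $(I_{\omega\omega'LL})^d$ with $\eta-\eta^1\mathbf 1=e$ belongs to $\Omega(\omega\omega',e)$. The preimage under $\chi$ of the set of bound points is open. By compactness, there is a cross-section $E'\subseteq E$ such that the tube $\Omega'=\Omega(\omega\omega'LL,E')$ has only bound images.

By Lemma 5.1, the optimal input on the connected open set $\chi(\Omega')$ is an affine function $\varphi$. With $\Phi(x)=(\bar x,\varphi(x))$, we have
$$V(x)=q(x,\varphi(x))+W(\Phi(x))\qquad\text{on }\chi(\Omega').$$
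If $\partial_1\varphi=0$, then $\partial_1V$ is affine on this set, contrary to (14). So $\Phi$ is an invertible affine map, and $W\circ\Phi$ differs from $V$ by a quadratic on $\chi(\Omega')$. Hence $W$ carries $\Omega'$ through $\Phi\circ\chi$.

*Case 2: for every word $\omega'$ of length $r$ and every $e\in E$, the set $\chi(\Omega(\omega\omega',e))$ contains a free point.*

We first find a tube whose image consists of free points. Let $\Theta$ be formed by the first $d+1$ components of $S$, so that
$$\Theta\Lambda(\eta)=(x,\partial_1V(x))\qquad\text{for }x=\chi(\eta).$$
By (14), these points lie in no hyperplane, so $\Theta$ is surjective. Consider the polyhedron
$$K=\{(x,\partial_1q(x,u)):(x,u)\in Z\}.$$
By the first statement of Lemma 5.1, $(x,\partial_1V(x))\in K$ whenever $x$ is free. Proposition 4.1 gives a cross-section $E'$ such that
$$(x,\partial_1V(x))\in\operatorname{int}K\qquad\text{for all }x\in O':=\chi(\Omega(\omega\omega_*,E')).$$

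Since $K$ has interior points, the constant $\sigma=\partial_u\partial_1q$ is nonzero, and $(x,u)\mapsto(x,\partial_1q(x,u))$ is invertible. Define
$$\varphi(x)=\frac{\partial_1V(x)-\partial_1q(x,0)}{\sigma},\qquad \Phi(x)=(\bar x,\varphi(x)). \tag{16}$$
Then $(x,\varphi(x))\in\operatorname{int}Z$ on $O'$, and $\varphi(x)$ is the only optimal input at a free point of $O'$. By Lemma 5.1, both the free points and the bound points of $O'$ form open sets. The image of each fiber is connected and contains a free point. Therefore all of $O'$ is free:
$$V(x)\le q(x,u)+W(\bar x,u)\quad\text{for }x\in O',\ u\in\mathbb R,\quad\text{with equality at }u=\varphi(x). \tag{17}$$

We now show that $W$ carries $\Omega'=\Omega(\omega\omega_*LL,E')$ through $\Phi\circ\chi$. Put $O''=\chi(\Omega')$.

Varying only $x^1$ in (17) gives $\partial_1^2V\le\partial_1^2q$ at every point of $O'$ near which $V$ is a quadratic. Compare any regular point of $\Omega'$ with a regular point of $\Omega(\omega\omega_*R,E')$. By Lemma 4.3 and (C3), the strict inequality $\partial_1^2V<\partial_1^2q$ holds on a dense subset of $O''$. It therefore holds on every full-dimensional piece of $V$ that meets $O''$.

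By (16), the continuous PWA function $\sigma\varphi$ is thus strictly decreasing in $x^1$ on every ball in $O''$. So $\Phi$ is continuous and locally injective on $O''$. By invariance of domain, it is a local homeomorphism.

By (17), $W$ is finite on the open set $\Phi(O'')$. For $x\in O''$, the function $(\bar y,u)\mapsto V(x^1,\bar y)-q(x^1,\bar y,u)$ touches $W$ from below at $\Phi(x)$. By (F2),
$$\pi(x)=\Big(\nabla_{\bar x}V(x)-\nabla_{\bar x}q(x,\varphi(x)),\ -\partial_uq(x,\varphi(x))\Big)$$
is a subgradient of $W$ at $\Phi(x)$. Composing $\pi$ with a local inverse of $\Phi$ gives a continuous selection of subgradients. By (F3), $W$ is differentiable on $\Phi(O'')$ and $\nabla W\circ\Phi=\pi$. Both $\Phi(x)$ and $\pi(x)$ are affine functions of $(x,\nabla V(x))$. This proves (C1) and (C2).

For (C3), let $x$ be the image of a regular point of $\Omega'$. Near $x$, the map $\Phi$ is affine with an invertible linear part $J$. Put $H=\nabla^2V(x)$, $H_+=\nabla^2W(\Phi(x))$ and $Q=\nabla^2q$, and write $H[h]=h^{\top}Hh$. Near $(x,\varphi(x))$, the difference of the two sides of (17) is a nonnegative quadratic that vanishes on the graph of $\varphi$. Hence
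$$H[h]\le Q[h,\nu]+H_+[\bar h,\nu]\quad\text{for all }(h,\nu),\quad\text{with equality if }(\bar h,\nu)=Jh. \tag{18}$$
Let $H'$ and $H'_+$ be the corresponding matrices at a second such point, and suppose $H\prec H'$. For $h\ne0$ and $(\bar h,\nu)=Jh$, applying (18) at both points gives
$$H_+[Jh]=H[h]-Q[h,\nu]<H'[h]-Q[h,\nu]\le H'_+[Jh].$$
Thus $H_+\prec H'_+$, and (C3) passes from $V$ to $W$. □

**Theorem 5.1** *Every stagewise problem for the plant (4) that recovers $\kappa_n$ on $\mathcal X$ has horizon $N>(n+1)/(r+2)$.*

*Proof:* Suppose $N(r+2)\le n+1$. By Propositions 5.1 and 5.2, for $t=1,\dots,N$ the function $V_t$ carries a tube of depth $t(r+2)-2<n$. For $t=N$ this contradicts (14), since $V_N=0$. □

## 6 Applications to Linear Optimal Control

With $r$ as in (12), let
$$C_d=d(r+2)=O\big(d^2\log(d+1)\big).$$

**Theorem 6.1** *Let (1) be a controllable single-input plant of order $d$. There is a polytope $\mathcal X$ such that, for each $T\in\{2d,3d,\dots\}$, some stagewise problem of horizon $T$ has the following properties.*

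1. *It is feasible for every initial state, is strictly convex in the inputs, and has at most two inequalities per stage.*
2. *Every stagewise problem for the same plant that recovers its law on $\mathcal X$ has horizon greater than $T/C_d$.*

*Proof:* Bring the plant to the form (4), take $\mathcal P_n$ with $n=T/d-1$, and apply Theorem 5.1. □

The problem recovers its own law with horizon $T$, so only the factor $C_d$ can be improved.

Let $\mathcal L_N$ be the set of laws on $\mathcal X$ that are recovered by a stagewise problem of horizon $N$. Appending a stage with no cost and no constraints shows that $\mathcal L_N\subseteq\mathcal L_{N+1}$. Taking $T=C_dN$ in Theorem 6.1 gives the following.

**Corollary 6.1** *For every controllable single-input plant, with $\mathcal X$ as in Theorem 6.1, the inclusion $\mathcal L_N\subset\mathcal L_{C_dN}$ is strict for every $N\ge1$.*

Theorem 6.1 relies on the stagewise form of the constraints, on their linearity, and on the exactness of the recovery. None of these can be dropped.

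**Proposition 6.1** *Let a stagewise problem with $\partial_u^2q_0>0$ recover a continuous PWA law $\kappa$ on a polytope $\mathcal X$. Then horizon two suffices under each of the following relaxations:*

1. *constraints may involve $x_0,u_0,u_1$ jointly;*
2. *$Z_1$ may be any closed convex set;*
3. *the first input may differ from $\kappa$ by a prescribed uniform tolerance $\epsilon>0$.*

*Proof:* The first statement is [4, Theorem 6.1]. The other two use the epigraph idea of [2, 4]. Let $D$ be the convex hull of $\{Ax+B\kappa(x):x\in\mathcal X\}$. It is a polytope on which $V_1$ is finite and continuous. Keep stage $0$, and replace all later stages by
$$q_1(x,u)=u,\qquad Z_1=\{(x,u):x\in D,\ u\ge\ell(x)\}.$$
The choice $\ell=V_1$ proves the second statement.

For the third, let $\ell$ be the lower convex envelope of the values of $V_1$ at the vertices of a fine triangulation of $D$. Then $Z_1$ is a polyhedron, and we can arrange that $0\le\ell-V_1\le\frac12\epsilon^2\,\partial_u^2q_0$ on $D$. The new first input is suboptimal for the original problem by at most this amount. By strong convexity in $u$, it is within $\epsilon$ of $\kappa(x)$. □

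*Remark 6.1* The laws $\kappa_n$ satisfy the hypotheses of Proposition 6.1. For these laws, the coupling between prediction steps used in [4] is what lowers the required horizon from order $T$ to two.

## 7 Illustrative Examples

### 7.1 Scalar Plant

For $d=1$ we have $\delta_1=1/18$, $\gamma_1=4/3$, $\beta_1=1/9$ and $C_1=42$. Up to a constant, $\mathcal P_n$ minimizes
$$-\xi_0\xi_1+\sum_{t=1}^{n}18^{1-t}\left(\tfrac12\xi_t^2+\tfrac19\xi_t\right)+\tfrac23\,18^{-n}\xi_{n+1}^2 \tag{19}$$
subject to $\xi_{t+1}\ge\tau(\xi_t)$ for $1\le t\le n$. Its law is the inverse function of $v_{n,1}'$.

For $n\ge3$, the graph of $v'_{n,1}$ passes through
$$P_0=(1,\tfrac43),\qquad P_1=(0,0),\qquad P_2=(\tfrac23,\tfrac79),\qquad P_3=(\tfrac29,\tfrac{29}{108}).$$
The last point lies inside the triangle formed by the first three. No convex polygon therefore has all four on its boundary. Lemma 4.2 repeats this obstruction at every level.

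### 7.2 Double Integrator System

Consider the plant of [4, Section 7.1],
$$A=\begin{bmatrix}1&0.5\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0.125\\0.5\end{bmatrix},$$
with position $p$ and velocity $v$. The shift form is given by
$$\xi_t=4p_t-v_t,\qquad \xi_{t+1}=4p_t+v_t,\qquad \xi_{t+2}=4p_t+3v_t+u_t.$$
The constraints (9) become $u_1=4p_1-3v_1$ and
$$u_t\ge1-10p_t-\tfrac32v_t,\qquad u_t\ge8p_t-6v_t-2\qquad(2\le t<T).$$
With the cost (8), every stagewise problem that recovers the law has horizon greater than $T/138$. No attempt has been made to optimize the constants.

### 7.3 A Time-Invariant Problem

Two additional states remove the time dependence from (19). Let $\varrho=1/\sqrt{18}$ and consider the stable plant
$$y_{t+1}=u_t,\qquad w_{t+1}=\varrho w_t,\qquad \theta_{t+1}=0. \tag{20}$$
At every stage, use the positive definite cost
$$\tfrac14y^2+\tfrac19yw+w^2+\tfrac14u^2-u\theta+2\theta^2$$
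and the two constraints
$$u\ge\varrho\left(w-\tfrac32y\right),\qquad u\ge\varrho\,(3y-2w).$$
The terminal cost is $\frac5{12}y^2+w^2+\theta^2$. None of these data depends on the stage or on the horizon. The origin lies on the boundary of the constraint set.

**Proposition 7.1** *Let $T\ge2$. Every stagewise problem for (20) that recovers the horizon-$T$ law of this MPC problem on $[-1,1]^3$ has horizon greater than $T/42$.*

*Proof:* Start at $(y_0,w_0,\theta_0)=(2/3,\,1,\,\varrho\xi_0)$ with $\xi_0\in[0,2]$. For $t\ge1$ we have $w_t=\varrho^t$ and $\theta_t=0$, and we write $y_t=\varrho^t\xi_t$.

Up to terms independent of the inputs, the cost is $1/18$ times (19) with $n=T-1$. The constraints become $\xi_1\ge0$ and $\xi_{t+1}\ge\tau(\xi_t)$ for $1\le t\le n$. Since $\kappa_n(\xi_0)\ge0$, the first constraint does not change the optimizer. Hence $u_0=\varrho\,\kappa_n(\xi_0)$.

The same substitution turns stage $t$ of any recovering problem into a convex quadratic cost and a polyhedral constraint in $(\xi_t,\xi_{t+1})$. The result is a scalar stagewise problem of the same horizon that recovers $\kappa_n$ on $[0,2]$. Theorem 5.1 applies. □

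## 8 Conclusions

The two-step horizon of [4] cannot be achieved with stagewise linear constraints and convex quadratic costs, even for laws that come from a problem of that form. For every controllable single-input plant, exact recovery of a horizon-$T$ law requires, in the worst case, a horizon proportional to $T$, regardless of the number of constraints.

The proof uses the single input in Lemma 5.1 and in the elimination step (16), and the examples use mixed state-input constraints. It remains open whether a similar bound holds for plants with several independent inputs, or for laws generated by separate state and input constraints.
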